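# ALMOST EVERYWHERE TILT STABILITY IN SEMI-INFINITE PROGRAMMING: SHARP SMOOTHNESS THRESHOLDS UNDER MFCQ

Claude

*Autonomous unpublished manuscript*

We study programs in $\mathbb R^n$, $n\ge2$, with a $C^2$ cost and with inequality constraints indexed by a compact manifold of dimension $d\ge1$. Only the cost is perturbed, by a linear function. The constraints are fixed and may be degenerate. If the constraint function is $C^k$ with $k\ge\max\{1,n-2\}d+1$, then for almost every tilt each local minimizer satisfying the Mangasarian–Fromovitz Constraint Qualification is tilt-stable. If $k\ge(n-1)d+1$, these minimizers also satisfy the strong second-order sufficient condition at every Lagrange multiplier and are strongly stable. The first bound is optimal for all such $n$ and $d$. The second is optimal whenever it exceeds 2, the least smoothness for which its conclusion makes sense.

**Keywords:** variational analysis, tilt stability, semi-infinite programming, second-order conditions, Morse–Sard theorem

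**Classification:** 49J53, 90C31, 90C34

## 1. INTRODUCTION

A local minimizer is *tilt-stable*, in the sense of Poliquin and Rockafellar [19], if it remains locally unique and moves in a Lipschitzian way when a small linear function is added to the cost. The constraints are left untouched, so whatever degeneracy they have must be faced as it is.

Mordukhovich and Outrata [15] studied this situation for nonlinear programs with linearly dependent active gradients. Under the *Mangasarian–Fromovitz Constraint Qualification* (MFCQ) they identified tilt stability with strong metric regularity of the stationarity mapping. Under an additional constant rank assumption they proved that the *Strong Second-Order Sufficient Condition* (SSOSC) at all multipliers implies tilt stability, and they derived a necessary condition that does not match it. They asked what can be said without constant rank, and for conic constraints.

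Further criteria were obtained in [2, 6, 10, 14, 16]. In particular, Gfrerer and Mordukhovich [10] showed that under MFCQ alone the first and second derivatives at the reference point do not determine tilt stability. This suggests another question. For fixed degenerate constraints, how large can the set of tilts be at which local minimality, tilt stability and SSOSC differ? We consider it for *semi-infinite programs*, which include second-order cone, semidefinite and nonconvex–nonconcave minimax problems.

Earlier genericity theorems are of two kinds. Those of Spingarn and Rockafellar [22] and, in semi-infinite programming, of Jongen and Zwier [12] perturb the constraints and thereby remove the degeneracy. Those of Bolte, Daniilidis and Lewis [4] and of Drusvyatskiy, Ioffe and Lewis [7] allow fixed constraints but require semialgebraic or tame data. Some hypothesis is indispensable: [7, Section 1] exhibits a convex function on the line for which no tilt produces a tilt-stable minimizer. Sard theorems for functions defined as extrema of smooth families appear in [1], but they concern critical values rather than stability.

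We show that finite smoothness is enough, and we determine exactly how much is needed. For $n\ge2$ variables and an index manifold of dimension $d\ge1$, put

$$k_{\rm t}:=\max\{1,n-2\}\,d+1,\qquad k_{\rm s}:=(n-1)\,d+1 .$$

Let the cost be $C^2$, and consider the local minimizers at which MFCQ holds.

- If the constraint function is $C^{k_{\rm t}}$, then for almost every tilt all of them are tilt-stable (Theorem 3.6).
- If it is $C^{k_{\rm s}}$, then for almost every tilt all of them satisfy SSOSC at every multiplier and are stable under $C^2$ perturbations of all the data (Theorem 3.5).
- With one derivative fewer, each assertion can fail on a set of tilts of positive measure. For the second assertion we assume $k_{\rm s}\ge3$, so that the data remain $C^2$ (Theorem 4.1).

The positive results require no rank condition, tameness or convexity, and no isolatedness or nondegeneracy of the active indices. For $n\ge3$ the thresholds differ by $d$. Thus the gap between tilt stability and SSOSC that appears in [15] is worth exactly $d$ derivatives.

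Section 2 fixes the setting and records some preliminary facts. Section 3 proves the positive results. Its main idea is to lift the Alexandrov derivative of the solution map to the Karush–Kuhn–Tucker (KKT) system, at all multipliers simultaneously. Section 4 constructs the examples, and Section 5 discusses the scope of the results.

## 2. BASIC DEFINITIONS AND PRELIMINARIES

For $v\in\mathbb R^n$ consider the program

$$P(v):\qquad\text{minimize } f_v(x):=f(x)-\langle v,x\rangle\quad\text{subject to } q(x,t)\le0\ \text{ for all } t\in T .$$

Here $n\ge2$, and $T$ is a compact $C^\infty$ manifold without boundary, of dimension $d\ge1$ and not necessarily connected. Unless stated otherwise, $f$ and $q$ are $C^2$ on $\mathbb R^n$ and $\mathbb R^n\times T$. The feasible set is $\Gamma$, and $B_\varrho(x)$ is a closed ball. Derivatives in $t$ are taken in local coordinates.

Excluding boundaries costs nothing. A cube is a smooth image of a torus, so any finite union of smooth images of cubes of dimension at most $d$ can be pulled back to such a $T$. This changes neither $\Gamma$ nor MFCQ. Boxes and polytopes are therefore admissible index sets. A matrix inequality $A(x)\preceq0$ corresponds to $q(x,t)=\langle t,A(x)t\rangle$ on a sphere.

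For $x\in\Gamma$ let $T(x):=\{t\mid q(x,t)=0\}$, and let $N(x)$ be the convex cone generated by the *active gradients* $\nabla_xq(x,t)$, $t\in T(x)$. MFCQ holds at $x$ if some $w_0$ satisfies $\langle\nabla_xq(x,t),w_0\rangle<0$ for all $t\in T(x)$.

A *multiplier of length $m\ge0$* at $x$ for $P(v)$ is a list of numbers $\lambda_j>0$ and indices $t_j\in T(x)$, $j=1,\dots,m$, such that

$$v-\nabla f(x)=\sum_{j=1}^m\lambda_jp_j,\qquad p_j:=\nabla_xq(x,t_j).\tag{2.1}$$

It is *basic* if the $p_j$ are linearly independent. A feasible point with a multiplier is a *KKT point*, and by Carathéodory's theorem it has a basic multiplier. Local minimizers satisfying MFCQ are KKT points [5, 11]. MFCQ survives small changes of $x$ and small $C^1$ changes of the data, with the same $w_0$. Pairing (2.1) with $w_0$ then bounds $\sum_j\lambda_j$ uniformly.

By Taylor's formula, on each bounded set there is a constant $C$ with

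$$\langle\nabla_xq(x,t),x'-x\rangle\le C\|x'-x\|^2\qquad(x,x'\in\Gamma,\ t\in T(x)).\tag{2.2}$$

Each $t\in T(x)$ maximizes $q(x,\cdot)$, so $\nabla_tq(x,t)=0$. Hence the curvature term

$$\Theta(x,t;w):=\sup_{\tau\in\mathbb R^d}\nabla^2q(x,t)[w,\tau]^2\in(-\infty,\infty]$$

does not depend on the coordinates. Here $\nabla^2q[w,\tau]^2$ is the Hessian form evaluated at $(w,\tau)$.

**Definition 2.1. (SSOSC)** SSOSC holds at the multiplier (2.1) if

$$Q(w):=\langle w,\nabla^2f(x)w\rangle+\sum_j\lambda_j\Theta(x,t_j;w)>0$$

for all $w\neq0$ orthogonal to $p_1,\dots,p_m$.

If $q$ is locally constant in $t$, this is condition (3.10) of [15]. At nondegenerate indices, $\Theta$ is the Hessian form of the locally reduced constraint [11].

**Definition 2.2. (tilt stability and strong stability)** Let $\bar x$ be a local minimizer of $P(v)$.

(i) It is TILT-STABLE if, for some $\varrho>0$, the mapping $M(v'):=\operatorname{argmin}\{f_{v'}(x)\mid x\in\Gamma\cap B_\varrho(\bar x)\}$ is single-valued and Lipschitzian near $v$, with $M(v)=\{\bar x\}$.

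(ii) It is STRONGLY STABLE if there are $\varrho,\kappa,\varepsilon>0$ with the following property. Every program with $C^2$ data $(\tilde f,\tilde q)$ within $\varepsilon$ of $(f_v,q)$ in the $C^2$ norm on $B_\varrho(\bar x)\times T$ has exactly one KKT point $\tilde x\in B_\varrho(\bar x)$, and

$$\tilde f(x)\ge\tilde f(\tilde x)+\kappa\|x-\tilde x\|^2\quad\text{for all its feasible points }x\in B_\varrho(\bar x).\tag{2.3}$$

If (i) holds, it also holds for every smaller $\varrho$. Property (ii) combines Kojima's notion [13] with the uniform growth of [5]. It implies (i): adding the inequalities (2.3) for two tilts gives $2\kappa\|x'-x''\|^2\le\langle v'-v'',x'-x''\rangle$.

The next result is of a familiar type; compare [3, 5, 13, 21]. We prove it because nothing is assumed about $T(\bar x)$.

**Proposition 2.3. (strong stability from SSOSC)** Let $\bar x$ be a KKT point of $P(v)$ satisfying MFCQ, and let SSOSC hold at all basic multipliers. Then SSOSC holds at all multipliers, and $\bar x$ is a strongly stable local minimizer.

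*Proof.* Fix a multiplier. By MFCQ, the nonnegative weights solving (2.1) with the same indices form a polytope, whose vertices give basic multipliers. Let $w\ne0$ be orthogonal to all $p_j$. Either some $\Theta(\bar x,t_j;w)$ is infinite, or $Q(w)$ is an affine function of the weights that is positive at every vertex. In both cases $Q(w)>0$.

We claim that, for suitable $\varrho,\kappa,\varepsilon$, inequality (2.3) holds at every KKT point $\tilde x\in B_\varrho(\bar x)$ of every perturbed program. Otherwise there are data $(f_i,q_i)$ within $1/i$ of $(f_v,q)$ on $B_{1/i}(\bar x)\times T$, KKT points $x_i$, and feasible points $x_i+r_iw_i$, all in $B_{1/i}(\bar x)$, such that

$$r_i>0,\qquad \|w_i\|=1,\qquad f_i(x_i+r_iw_i)-f_i(x_i)\le r_i^2/i.$$

Take basic multipliers $(\lambda^i_j,t^i_j)$ at $x_i$. Along a subsequence their length is constant, $\lambda_j^i\to\lambda_j\ge0$, $t_j^i\to t_j\in T(\bar x)$ and $w_i\to w$. The terms with $\lambda_j>0$ form a multiplier at $\bar x$.

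For fixed $\tau_j\in\mathbb R^d$ we have $q_i(x_i+r_iw_i,t_j^i+r_i\tau_j)\le0$. Since $\nabla_tq_i(x_i,t^i_j)=0$, Taylor's formula gives

$$r_i\langle\nabla_xq_i(x_i,t_j^i),w_i\rangle+\tfrac12r_i^2\,\nabla^2q(\bar x,t_j)[w,\tau_j]^2\le o(r_i^2),$$

$$r_i\langle\nabla f_i(x_i),w_i\rangle+\tfrac12r_i^2\langle w,\nabla^2f(\bar x)w\rangle\le o(r_i^2).$$

The first-order terms yield $\langle p_j,w\rangle\le0$ and $\langle\nabla f_v(\bar x),w\rangle\le0$. By (2.1), $\langle p_j,w\rangle=0$ whenever $\lambda_j>0$. Now add the inequalities with weights $\lambda^i_j$ and $1$. The first-order terms cancel. Dividing by $r_i^2$, passing to the limit and taking suprema over the $\tau_j$ gives $Q(w)\le0$. This contradiction proves the claim.

The claim implies uniqueness of KKT points in $B_\varrho(\bar x)$, and also that $\bar x$ is the unique minimizer of $f_v$ on $\Gamma\cap B_\varrho(\bar x)$. For small $s>0$ the points $\bar x+sw_0$ are strictly feasible, so each remains feasible under small perturbations. Consequently the perturbed programs have minimizers over $B_\varrho(\bar x)$, and these tend to $\bar x$ as $\varepsilon\downarrow0$. For small $\varepsilon$ they are interior to the ball and satisfy MFCQ, so they are KKT points. □

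Call $x\in\Gamma$ a *vertex* if its active gradients span $\mathbb R^n$. A closed ball is *rational* if its center and radius are rational.

**Lemma 2.4. (vertices)** If $x\in\Gamma$ and $v-\nabla f(x)\in\operatorname{int}N(x)$, then $x$ is a tilt-stable local minimizer of $P(v)$. The set of vertices is countable.

*Proof.* For some $\varepsilon>0$, the ball of radius $2\varepsilon$ around $v-\nabla f(x)$ lies in the convex hull of finitely many points of $N(x)$. By (2.2), $\langle\nu,x'-x\rangle\le C\|x'-x\|^2$ for all $\nu$ in this ball and all $x'\in\Gamma$ near $x$. For $\|v'-v\|\le\varepsilon$ and $x'\neq x$, take $\nu=v'-\nabla f(x)+\varepsilon(x'-x)/\|x'-x\|$. This gives

$$f_{v'}(x')-f_{v'}(x)\ge\varepsilon\|x'-x\|-C'\|x'-x\|^2 .$$

Hence $M(v')=\{x\}$ for small $\varrho$.

Applied with $f=0$, this shows that each vertex is the unique maximizer of $\langle\nu,\cdot\rangle$ on $\Gamma\cap B$ for some rational vector $\nu$ and some rational ball $B$. □

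We also use three classical facts.

**(F1)** (Alexandrov; see [20, Theorem 13.51].) A finite convex function $V$ on $\mathbb R^n$ has a second-order expansion at almost every $v$, with a symmetric positive semidefinite Hessian $S$. Moreover, the elements of $\partial V(v+h)$ equal $\nabla V(v)+Sh+o(\|h\|)$.

**(F2)** ([9, 3.1.16].) A mapping on $\mathbb R^n$ that is differentiable almost everywhere coincides with a $C^1$ mapping outside a set of arbitrarily small measure. Their derivatives agree almost everywhere on the coincidence set.

**(F3)** (Whitney [23].) Let $Z$ be a compact subset of a Euclidean space. Let $P_a$, $a\in Z$, be polynomials of degree at most $k$ such that $\partial^\alpha(P_a-P_{a'})(a')=o(\|a-a'\|^{k-|\alpha|})$ uniformly, for $|\alpha|\le k$. Then some $C^k$ function has Taylor polynomial $P_a$ at each $a\in Z$. Whitney's construction uses a partition of unity, so the value of this function at any point is a convex combination of values of the $P_a$ at that point.

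## 3. TILT STABILITY AND SSOSC FOR ALMOST ALL TILTS

We begin with a parametric form of a lemma of A. P. Morse [18]. Such a form is due to Moreira [17]; we include the short proof of the version needed here.

**Lemma 3.1. (Morse decomposition with parameters)** Let $O\subset\mathbb R^p\times\mathbb R^\ell$ be open, let $A\subset O$, and let $r\ge0$ be an integer. There are countably many $C^1$ mappings $\psi(y,\sigma)=(y,u(y,\sigma))\in O$, each defined near a product $Y\times\Sigma$ of closed balls in $\mathbb R^p\times\mathbb R^{\ell'}$ with $\ell'\le\ell$, and sets $A_\psi\subset Y\times\Sigma$, with the following properties. We have $A=\bigcup_\psi\psi(A_\psi)$, and every $C^r$ function $F$ on $O$ that vanishes on $A$ satisfies, for each $\psi$,

$$\sup\big\{|F(\psi(y,\sigma'))|\ \big|\ (y,\sigma)\in A_\psi,\ \sigma'\in\Sigma,\ \|\sigma'-\sigma\|\le\delta\big\}=o(\delta^r)\quad\text{as }\delta\downarrow0.\tag{3.1}$$

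*Proof.* We argue by induction on $r+\ell$. If $r=0$ or $\ell=0$, cover $A$ by countably many products of closed balls in $O$ and take the identity mappings. Then (3.1) follows from uniform continuity or is trivial.

Let $r,\ell\ge1$. Let $A'$ consist of the points of $A$ at which $\nabla_uF\ne0$ for some $C^r$ function $F$ vanishing on $A$. By the implicit function theorem, near each such point $A$ lies in the image of a $C^r$ mapping $\pi(y,\hat u)=(y,u(y,\hat u))$ with $\hat u\in\mathbb R^{\ell-1}$. Countably many such images cover $A'$. Apply the induction hypothesis to $\pi^{-1}(A)$ with the same $r$, and compose the resulting mappings with $\pi$.

To $A\setminus A'$ apply the induction hypothesis with $r-1$. If a $C^r$ function $F$ vanishes on $A$, then $\nabla_uF$ is $C^{r-1}$ and vanishes on $A\setminus A'$. So $\nabla_uF$ satisfies (3.1) with $r-1$. Integration along the segment from $\sigma$ to $\sigma'$ gives (3.1) for $F$. □

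The next lemma is our main tool. A $C^1$ parameter mapping can almost always be followed, to first order, from *every* solution of a sufficiently smooth equation. The solutions themselves need not depend continuously on the parameter.

**Lemma 3.2. (almost everywhere lifting of derivatives)** Let $G(y,u)$ be a $C^r$ mapping, $r\ge1$, from an open subset of $\mathbb R^p\times\mathbb R^\ell$ to $\mathbb R^s$. Let $y\colon\mathbb R^n\to\mathbb R^p$ be $C^1$. Then, for almost every $v$, each $u$ with

$$G(y(v),u)=0,\qquad\dim\ker\nabla_uG(y(v),u)\le r$$

satisfies

$$\operatorname{rge}\big(\nabla_yG(y(v),u)\,\nabla y(v)\big)\subset\operatorname{rge}\nabla_uG(y(v),u).$$

*Proof.* Fix $\rho\ge\ell-r$, and let $Z$ be the set of zeros of $G$ at which $\nabla_uG$ has rank $\rho$. Near a point of $Z$, choose $\rho$ components $G'$ of $G$ and $\rho$ components $u'$ of $u=(u',u'')$ such that $\nabla_{u'}G'$ is invertible. Solve $G'=0$ as $u'=g(y,u'')$, and put $F(y,u''):=G(y,g(y,u''),u'')$. This mapping is $C^r$.

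At nearby points of $Z$ we have $\ker\nabla_uG=\ker\nabla_uG'$, so $F=0$ and $\nabla_{u''}F=0$ there. Also, $\nabla_yF=\nabla_yG+\nabla_{u'}G\,\nabla_yg$. The desired inclusion therefore holds if $\nabla_yF\,\nabla y(v)=0$.

Countably many such neighborhoods cover $Z$. So it suffices to prove the following for a scalar $C^r$ function $F(y,u)$ with $u\in\mathbb R^\ell$, $\ell\le r$, and for each $i\le n$. The set of $v$ for which some $u$ satisfies

$$F(y(v),u)=0,\qquad\nabla_uF(y(v),u)=0,\qquad\nabla_yF(y(v),u)\,\partial_iy(v)\ne0\tag{3.2}$$

has measure zero.

Apply Lemma 3.1, with $r-1$ in place of $r$, to $A:=\{F=0,\ \nabla_uF=0\}$, and fix one mapping $\psi$. Integrating the estimate for $\nabla_uF$ shows that $F$ satisfies (3.1) with exponent $r$.

Put $\Phi(v,\sigma):=F(\psi(y(v),\sigma))$, a $C^1$ function. Call $(v,\sigma)$ *bad* if $(y(v),\sigma)\in A_\psi$ and (3.2) holds at $\psi(y(v),\sigma)$. At bad points $\partial\Phi/\partial v_i\ne0$, because $\nabla_uF=0$ there. Hence the bad points are covered by countably many sets $W\times\Sigma'$, with $W$ a cube and $\Sigma'\subset\Sigma$, on which $|\partial\Phi/\partial v_i|\ge c>0$.

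Choose a $\delta$-net in $\Sigma'$ with $O(\delta^{-\ell'})$ points. If $(v,\sigma)\in W\times\Sigma'$ is bad, then $|\Phi(v,\sigma_a)|\le\eta(\delta)\delta^r$ for some point $\sigma_a$ of the net, where $\eta(\delta)\to0$. For fixed $\sigma_a$, the points $v\in W$ satisfying this inequality have measure $O(\eta(\delta)\delta^r)$, by monotonicity in $v_i$ and Fubini's theorem. The total measure is $O(\eta(\delta)\delta^{r-\ell'})$, which tends to zero because $\ell'\le r$. □

To apply this lemma, consider for each rational ball $B$ meeting $\Gamma$ the convex and globally Lipschitzian function

$$V_B(v):=\max\{\langle v,x\rangle-f(x)\mid x\in\Gamma\cap B\}.$$

Every local minimizer of $P(v)$ minimizes $f_v$ on some $\Gamma\cap B$, and so belongs to $\partial V_B(v)$.

Apply (F1) to $V_B$ and (F2) to a selection of $\partial V_B$. We obtain a countable family $\mathcal X$ of $C^1$ mappings and a set $\Omega$ of full measure with the following property. For $v\in\Omega$ and any $B$, the point $x=\nabla V_B(v)$ is the unique minimizer of $f_v$ on $\Gamma\cap B$, and some $X\in\mathcal X$ satisfies

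$$X(v)=x,\qquad S:=\nabla X(v)\ \text{ is symmetric and positive semidefinite}.\tag{3.3}$$

Moreover, for some $c>0$,

$$f_v(x')-f_v(x)\ge c\|x'-x\|^2\qquad(x'\in\Gamma\cap B).\tag{3.4}$$

Indeed, the second-order expansion and Lipschitz continuity give $V_B(v+h)\le V_B(v)+\langle x,h\rangle+C\|h\|^2$ for all $h$. Hence $f_v(x')-f_v(x)\ge\langle h,x'-x\rangle-C\|h\|^2$, and maximizing over $h$ gives (3.4).

For a multiplier (2.1), write $q^j_{xx},q^j_{xt},q^j_{tx},q^j_{tt}$ for the blocks of $\nabla^2q(x,t_j)$. The linearized KKT system for a tilt direction $e$ is

$$\begin{gathered}\nabla^2f(x)w+\sum_j\lambda_j\big(q^j_{xx}w+q^j_{xt}\tau_j\big)+\sum_j\mu_jp_j=e,\\ \langle p_j,w\rangle=0,\qquad q^j_{tx}w+q^j_{tt}\tau_j=0\qquad(j=1,\dots,m).\end{gathered}\tag{3.5}$$

**Lemma 3.3. (SSOSC from a lifted derivative)** Let $S$ be symmetric and positive semidefinite. Suppose that for every $e\in\mathbb R^n$ system (3.5) has a solution with $w=Se$. Then SSOSC holds at the multiplier.

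*Proof.* Let $w\ne0$ be orthogonal to all $p_j$. We may assume that every $\Theta(x,t_j;w)$ is finite. Each supremum is then attained at some $\tau_j$ with $q^j_{tx}w+q^j_{tt}\tau_j=0$. Put

$$e_0:=\nabla^2f(x)w+\sum_j\lambda_j\big(q^j_{xx}w+q^j_{xt}\tau_j\big),$$

so that $Q(w)=\langle e_0,w\rangle$.

For any $e$, let $(w',\tau',\mu')$ solve (3.5) with $w'=Se$. We have

$$\langle w,q^j_{xt}\tau_j'\rangle=-\langle\tau_j,q^j_{tt}\tau'_j\rangle=\langle w',q^j_{xt}\tau_j\rangle .$$

Pairing the first equation of (3.5) with $w$ therefore gives $\langle e,w\rangle=\langle e_0,Se\rangle$. Since $e$ is arbitrary, $w=Se_0$. Thus $Q(w)=\langle e_0,Se_0\rangle$, which is positive because $Se_0\ne0$. □

**Proposition 3.4. (SSOSC at short multipliers)** Let $q$ be $C^k$ with $k\ge2$. For almost every $v$, at every local minimizer of $P(v)$, SSOSC holds at each basic multiplier whose length $m$ satisfies $md\le k-1$.

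*Proof.* Fix $m$, a mapping $X\in\mathcal X$, and $m$ charts from a finite atlas of $T$. Apply Lemma 3.2 with $r=k-1$, the unknown $u=(\lambda_j,t_j)_{j\le m}$, and

$$y(v):=\big(X(v),\,v-\nabla f(X(v))\big),$$

$$G(x,\nu,u):=\Big(\sum_j\lambda_j\nabla_xq(x,t_j)-\nu,\ \ \big(q(x,t_j)\big)_j,\ \ \big(\nabla_tq(x,t_j)\big)_j\Big).$$

The cost enters only through $y$, which is $C^1$. At a basic multiplier $G$ vanishes and the $m$ columns of $\nabla_\lambda G$ are independent. Hence $\dim\ker\nabla_uG\le md\le r$.

Remove from $\Omega$ the countably many null sets arising in this way. For the remaining $v$, and for $X$ as in (3.3), Lemma 3.2 says precisely that (3.5) has a solution with $w=Se$ for every $e$. Lemma 3.3 completes the proof. □

**Theorem 3.5. (SSOSC and strong stability for almost all tilts)** Let $f$ be $C^2$ and $q$ be $C^{k_{\rm s}}$. For almost every $v$, every local minimizer of $P(v)$ satisfies SSOSC at all its basic multipliers. If MFCQ holds at the minimizer, then SSOSC holds at all its multipliers and the minimizer is strongly stable.

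*Proof.* For basic multipliers of length $n$, SSOSC is vacuous. Shorter ones are covered by Proposition 3.4. The last assertion follows from Proposition 2.3. □

For tilt stability we can save $d$ derivatives when $n\ge3$. Vertices can be treated directly. At other points, the $n-1$ indices of a longest basic multiplier can be lifted one at a time.

**Theorem 3.6. (tilt stability for almost all tilts)** Let $f$ be $C^2$ and $q$ be $C^{k_{\rm t}}$. For almost every $v$, every local minimizer of $P(v)$ at which MFCQ holds is tilt-stable. If it is not a vertex, it is also strongly stable.

*Proof.* *Step 1: vertices.* There are countably many vertices $x$, and the boundary of each convex set $\nabla f(x)+N(x)$ is a null set. For $v$ outside these boundaries, each vertex that is a KKT point is tilt-stable by Lemma 2.4.

By Proposition 2.3, it remains to verify SSOSC, for almost every $v$, at all basic multipliers of local minimizers $x$ that are not vertices. Lengths $m\le n-2$ are covered by Proposition 3.4. So let $m=n-1$. Then $p_1,\dots,p_{n-1}$ span a hyperplane $L(x)$, which contains all active gradients because $x$ is not a vertex. Let $\Pi_x$ be the orthogonal projector onto the line $L(x)^\perp$.

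*Step 2: the projector is countably Lipschitzian in the tilt.* Let $v\in\Omega$, choose $B$ with $x=\nabla V_B(v)$, and put $\Delta(x'):=f_v(x')-f_v(x)$ for $x'\in\Gamma\cap B$. By (2.2), (2.1) and Taylor's formula for $f$,

$$\langle p_j,x'-x\rangle\le C\|x'-x\|^2,\qquad\sum_j\lambda_j\langle p_j,x'-x\rangle\ge-\Delta(x')-C\|x'-x\|^2 .$$

All $\lambda_j$ are positive, so (3.4) gives $|\langle p_j,x'-x\rangle|\le C'\Delta(x')$ for every $j$. Consequently, for some integer $R$,

$$\|(I-\Pi_x)(x'-x)\|\le R\,\big(f_v(x')-f_v(x)\big)\qquad(x'\in\Gamma\cap B).\tag{3.6}$$

Let $E_{B,R}$ be the set of all $v\in\Omega$ such that the active gradients at $x=\nabla V_B(v)$ span a hyperplane and (3.6) holds. Take $v,v'\in E_{B,R}$, with corresponding points $x\ne x'$. The nonnegative numbers $f_v(x')-f_v(x)$ and $f_{v'}(x)-f_{v'}(x')$ add up to $\langle v'-v,x'-x\rangle$.

Hence, by (3.6), the unit vector $(x'-x)/\|x'-x\|$ lies within $R\|v'-v\|$ of each of the lines $L(x)^\perp$ and $L(x')^\perp$. It follows that

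$$\|\Pi_x-\Pi_{x'}\|\le2R\|v-v'\|.$$

This inequality is trivial if $x=x'$.

Extend $v\mapsto\Pi_x$ from each $E_{B,R}$ to a Lipschitzian mapping on $\mathbb R^n$, and use Rademacher's theorem and (F2). We obtain a countable family $\mathcal P$ of $C^1$ matrix-valued mappings. For almost every $v$, each minimizer under consideration satisfies $\Pi_x=\Pi(v)$ for some $\Pi\in\mathcal P$.

*Step 3: lifting.* For each $X\in\mathcal X$ and $\Pi\in\mathcal P$, apply Lemma 3.2 twice. First, in each chart of $T$, take the unknown $u=t$ and

$$y(v)=(X(v),\Pi(v)),\qquad G(x,\Pi,t)=\big(q(x,t),\ \nabla_tq(x,t),\ \Pi\nabla_xq(x,t)\big).$$

This is allowed because $d\le k_{\rm t}-1$. Second, with no unknown, take

$$y(v)=\big(\Pi(v),\,v-\nabla f(X(v))\big),\qquad G(\Pi,\nu)=\Pi\nu.$$

Discard the resulting null sets.

For our minimizer $x$, choose $X$ as in (3.3) and $\Pi$ as in Step 2. The first equation $G=0$ holds at every $t_j$, and the second holds by (2.1). Fix $e$, put $w=Se$, and let $\dot\Pi$ be the derivative of $\Pi$ at $v$ in the direction $e$. The first application yields $\tau_j$ with

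$$\langle p_j,w\rangle=0,\qquad q^j_{tx}w+q^j_{tt}\tau_j=0,\qquad\dot\Pi p_j+\Pi_x\big(q^j_{xx}w+q^j_{xt}\tau_j\big)=0 .$$

The second yields

$$\dot\Pi\big(v-\nabla f(x)\big)+\Pi_x\big(e-\nabla^2f(x)w\big)=0.$$

Eliminating $\dot\Pi$ by (2.1), we get

$$\Pi_x\Big(e-\nabla^2f(x)w-\sum_j\lambda_j\big(q^j_{xx}w+q^j_{xt}\tau_j\big)\Big)=0 .$$

The vector in parentheses thus lies in $L(x)$ and has the form $\sum_j\mu_jp_j$. So (3.5) has a solution with $w=Se$, and Lemma 3.3 gives SSOSC. □

**Corollary 3.7. (global solutions and minimax problems)**

(i) In Theorem 3.6, let $\Gamma$ be nonempty and compact, with MFCQ at all its points. Then the global solution mapping of $P(v)$ is single-valued and locally Lipschitzian on an open set of full measure.

(ii) Let $n\ge1$, let $g$ be $C^k$ on $\mathbb R^n\times T$ with $k\ge\max\{1,n-1\}d+1$, and put $\varphi(x):=\max_{t\in T}g(x,t)$. For almost every $v$, every local minimizer of $\varphi-\langle v,\cdot\rangle$ is tilt-stable.

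*Proof.* (i) For almost every $v$ the global minimizer is unique, by (3.3) with $B\supset\Gamma$, and it is tilt-stable. By compactness, the global minimizers for nearby tilts lie in the ball of Definition 2.2(i), so they are given by $M$.

(ii) Apply Theorem 3.6 in $\mathbb R^{n+1}$ with $f=0$ and the constraints $g(x,t)-\mu\le0$, which satisfy MFCQ everywhere. By Fubini's theorem there is $\alpha>0$ such that the tilt $(\alpha v,-\alpha)$ is nonexceptional for almost every $v$. The corresponding cost is $\alpha(\mu-\langle v,x\rangle)$. Its local minimizers are the points $(x,\varphi(x))$ with $x$ a local minimizer of $\varphi-\langle v,\cdot\rangle$. Tilt stability passes to $x$ because $\varphi$ is continuous. □

## 4. EXAMPLES SHOWING THAT THE THRESHOLDS ARE SHARP

**Theorem 4.1. (optimality of both thresholds)** Let $n\ge2$, and let $T$ be any index manifold as in Section 2. In each of the following assertions $f$ is a polynomial of degree at most two, and MFCQ holds at every feasible point.

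(i) There are $f$ and $q\in C^{k_{\rm t}-1}$ such that, for all $v$ in a set of positive measure, $P(v)$ has a local minimizer that is not tilt-stable.

(ii) If $k_{\rm s}\ge3$, there are $f$ and $q\in C^{k_{\rm s}-1}$ such that, for all $v$ in a nonempty open set, $P(v)$ has a tilt-stable local minimizer that violates SSOSC at a basic multiplier and is not strongly stable.

Assertion (i) is proved by Example 4.3 for $n=2,3$ and by Example 4.4 for $n\ge4$. Assertion (ii) is proved by Example 4.5. The constructions are in the spirit of Whitney's example [24], and they share the following ingredients.

*Placing constraints on $T$.* Fix $m$ disjoint charts of $T$, each identified with $\mathbb R^d$. Let $\zeta\colon\mathbb R^d\to[0,1]$ be smooth, compactly supported in the interior of $D:=[-1,2]^d$, and equal to 1 near $[0,1]^d$. Given functions $g_j(x,t)$, $j=1,\dots,m$, put

$$q:=\zeta g_j+\zeta-1\ \text{ in the $j$-th chart},\qquad q:=-1\ \text{ elsewhere}.\tag{4.1}$$

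Then $q=g_j$ near $[0,1]^d$ in the $j$-th chart, and $x$ is feasible if all $g_j(x,\cdot)\le0$ on $D$. In each example all $g_j$ have derivative $-1$ along one fixed direction in $x$. Since $\zeta>0$ at active indices, MFCQ holds everywhere.

*A Cantor set of indices.* Let $k:=md$ and $b:=2^d$. Fix $\theta\in[2^{-k},2^{-k+1/2})$, and take $\rho<1/2$ so close to $1/2$ that $\gamma:=\log\theta/\log\rho>k-\frac12$. Enumerate the vertices of $[0,1]^d$ as $\epsilon(0),\dots,\epsilon(b-1)$. For a sequence $\omega\in\{0,\dots,b-1\}^{\mathbb N}$ put

$$t_\omega:=(1-\rho)\sum_{l\ge1}\rho^{\,l-1}\epsilon(\omega_l)\in[0,1]^d,\qquad c_\omega:=\sum_{l\ge1}\theta^{\,l}\omega_l\in[0,\bar c],\qquad\bar c:=\frac{(b-1)\theta}{1-\theta}.$$

If $\omega$ and $\omega'$ first differ at place $l$, then $\|t_\omega-t_{\omega'}\|\ge(1-2\rho)\rho^{\,l-1}$. Therefore

$$|c_\omega-c_{\omega'}|\le C\|t_\omega-t_{\omega'}\|^\gamma .\tag{4.2}$$

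**Lemma 4.2. (flat indices whose slopes fill an interval)** Let $\theta>2^{-k}$.

(a) There is $h\in C^k(\mathbb R\times\mathbb R^d)$ with $h(0,\cdot)=0$ whose Taylor polynomial of order $k$ at each point $(0,t_\omega)$ is $(z,t)\mapsto c_\omega z$.

(b) There is a nonempty open set $\Lambda\subset(0,\infty)^m$ such that every element of the open set

$$U:=\Big\{(\lambda,\eta)\ \Big|\ \lambda\in\Lambda,\ 0<\eta<\bar c\sum_j\lambda_j\Big\}$$

satisfies $\eta=\sum_j\lambda_jc_{\omega^j}$ for some sequences $\omega^1,\dots,\omega^m$.

*Proof.* Assertion (a) follows from (F3) and (4.2), since $\gamma>k-1$.

For (b), let $J:=[0,\bar c\sum_j\lambda_j]$ and let $\mathcal D:=\{\sum_j\lambda_ja_j\mid a_j\in\{0,\dots,b-1\}\}$. The intervals $\theta(\delta+J)$, $\delta\in\mathcal D$, cover $J$ if the gaps between consecutive elements of $\mathcal D$ are shorter than $J$.

For $\lambda=(1,b,\dots,b^{m-1})$ these gaps equal 1, while $J$ has length $\theta(2^k-1)/(1-\theta)>1$. So the covering holds for all $\lambda$ in a neighborhood $\Lambda$ of this vector. Iterating it represents each $\eta\in J$ as $\sum_l\theta^l\delta_l$ with $\delta_l\in\mathcal D$, which is the required form. □

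Below, $K\subset[0,1]$ is a compact nowhere dense set of measure $|K|>0$.

**Example 4.3. (failure of tilt stability for $C^d$ constraints)** Take $m=1$ and $\theta=2^{-d}$, so that the numbers $c_\omega$ fill $[0,1]$. Let $\phi$ be a convex function with $\phi'(z)=|K\cap(-\infty,z]|$. To the point $(c_\omega,t_\omega)$ assign the tangent line of $\phi$ at $c_\omega$, regarded as a polynomial in $(z,t)$.

The derivative $\phi'$ is 1-Lipschitzian. By (4.2), the slopes of two such lines therefore differ by $O(\|t_\omega-t_{\omega'}\|^\gamma)$, and their values at $c_{\omega'}$ differ by $O(\|t_\omega-t_{\omega'}\|^{2\gamma})$. Since $\gamma>d-1$ and $2\gamma>d$, fact (F3) gives $h\in C^d$ with $h(c_\omega,t_\omega)=\phi(c_\omega)$. Being a pointwise convex combination of tangent lines, $h$ satisfies $h(z,t)\le\phi(z)$ everywhere.

Put $g_1(x,t):=h(x_1,t)-x_2$ and $f(x):=\frac12\sum_{i\ge3}x_i^2$. In the slab $0\le x_1\le1$, the set $\Gamma$ is exactly $\{x_2\ge\phi(x_1)\}$.

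Let $v_2<0$ and $a:=-v_1/v_2\in(0,|K|)$. Choose $z\in(0,1)$ with $\phi'(z)=a$. Then $\bar x=(z,\phi(z),v_3,\dots,v_n)$ is a local minimizer of $P(v)$.

As $K$ is nowhere dense, there are intervals arbitrarily close to $z$ on which $\phi$ is affine, and their slopes tend to $a$. For the corresponding tilts, the minimizers in a small ball around $\bar x$ contain a segment. So $\bar x$ is not tilt-stable. This happens for every $v$ in a nonempty open set.

The next example relaxes constraints along a sequence of points without changing any derivative at the limit. This idea was used at a single point by Gfrerer and Mordukhovich [10].

**Example 4.4. (failure of tilt stability for $C^{(n-2)d}$ constraints)** Let $n\ge4$ and $m=n-2$, so that $k=md\ge2$. Take $h$ and $U$ from Lemma 4.2. Write $x=(y,z,\xi)\in\mathbb R^m\times\mathbb R\times\mathbb R$, and let $f(x):=\xi^2/2$.

*Construction.* Choose disjoint closed intervals $J_i\subset\mathbb R\setminus K$ with midpoints $\xi_i$, and sequences $\omega^{i1},\dots,\omega^{im}$, with the following property. Every $(\bar\xi,\omega^1,\dots,\omega^m)$ with $\bar\xi\in K$ is a cluster point of $(\xi_i,\omega^{i1},\dots,\omega^{im})$, in the product topology. This is possible because $K$ is nowhere dense.

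Write $t_{ij}$ and $c_{ij}$ for $t_{\omega^{ij}}$ and $c_{\omega^{ij}}$. Let $\beta_i\colon\mathbb R\to[0,1]$ be smooth, supported in $J_i$, and equal to 1 near $\xi_i$. Let $\chi$ be smooth, compactly supported, and equal to 1 on the unit ball of $\mathbb R^{1+d}$. Put

$$r_{ij}(z,t):=\chi\Big(\frac{(z,\,t-t_{ij})}{a_i}\Big)\big(h(z,t)-c_{ij}z\big)+\delta_i\|t-t_{ij}\|^2,$$

$$g_j(x,t):=y_j+h(z,t)-\sum_i\beta_i(\xi)\,r_{ij}(z,t).$$

All derivatives of $h-c_{ij}z$ up to order $k$ vanish at $(0,t_{ij})$. Hence the first term of $r_{ij}$ tends to zero in $C^k$ as $a_i\downarrow0$. Choose $a_i,\delta_i>0$ so that each $\beta_ir_{ij}$ has $C^k$ norm at most $2^{-i}$ on $\mathbb R^2\times D$. Then $g_j$ is $C^k$, and all derivatives of the series up to order $k$ vanish when $\xi\in K$.

*Local minimality.* Let $\bar v=(\lambda,\eta,\bar\xi)\in U\times K$, a set of positive measure. The point $\bar x=(0,0,\bar\xi)$ is feasible, because $h(0,\cdot)=0$. The two indices with $c_\omega=0$ and $c_\omega=\bar c$ show that feasible points near $\bar x$ satisfy

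$$y_j+\max\{0,\bar cz\}\le o\big(z^2+(\xi-\bar\xi)^2\big).$$

Since $0<\eta<\bar c\sum_j\lambda_j$, there is $c>0$ such that

$$f_{\bar v}(x)-f_{\bar v}(\bar x)\ge\tfrac12(\xi-\bar\xi)^2+c|z|-o\big(z^2+(\xi-\bar\xi)^2\big)\ge0$$

for these points. Thus $\bar x$ is a local minimizer of $P(\bar v)$.

*Instability.* By Lemma 4.2(b), along a subsequence we have $\xi_i\to\bar\xi$ and

$$v_i:=\Big(\lambda,\ \sum_j\lambda_jc_{ij},\ \xi_i\Big)\to\bar v.$$

Put $x_i(z):=(-c_{i1}z,\dots,-c_{im}z,z,\xi_i)$. Then

$$g_j(x_i(z),t)=\Big(1-\chi\Big(\frac{(z,\,t-t_{ij})}{a_i}\Big)\Big)\big(h(z,t)-c_{ij}z\big)-\delta_i\|t-t_{ij}\|^2 .$$

The first term vanishes if $|z|\le a_i/2$ and $\|t-t_{ij}\|\le a_i/2$, and it is $O(|z|)$ uniformly on $D$. So $x_i(z)$ is feasible for small $|z|$.

Near $x_i(0)$, the constraints at the indices $t_{ij}$ read $y_j+c_{ij}z\le0$. Hence feasible points there satisfy

$$f_{v_i}(x)=\tfrac12\xi^2-\xi_i\xi-\sum_j\lambda_j(y_j+c_{ij}z)\ge-\tfrac12\xi_i^2,$$

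with equality at each $x_i(z)$. Thus $P(v_i)$ has a segment of local minimizers through $x_i(0)$, and $x_i(0)\to\bar x$.

This excludes tilt stability, as follows. By MFCQ, each normal $\nu$ to $\Gamma$ at a point $x$ near $\bar x$ is a nonnegative combination of active gradients with total weight $O(\|\nu\|)$. By (2.2), $\langle\nu,x'-x\rangle\le C\|\nu\|\|x'-x\|^2$ for nearby $x'\in\Gamma$. So the sum of $f_{\bar v}$ and the indicator function of $\Gamma$ is prox-regular and subdifferentially continuous at $\bar x$.

For such functions, tilt stability implies strong metric regularity of the subdifferential at $(\bar x,0)$; see [8, Theorem 3.3], which is also used in [15, Theorem 3.2]. Stationary points near $\bar x$ would then be unique for all tilts near $\bar v$, a contradiction.

**Example 4.5. (tilt stability without SSOSC for $C^{(n-1)d}$ constraints)** Let $m=n-1$ and $k=md\ge2$. Take $h$ and $U$ from Lemma 4.2, write $x=(y,z)$, and put

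$$f(x):=-z^2,\qquad g_j(x,t):=y_j+h(z,t).$$

The origin is feasible. The active gradients there include $(e_j,0)$ and $(e_j,\bar c)$, where $e_j$ are the unit vectors of $\mathbb R^m$. So the open set $U$ lies in $N(0)$. By Lemma 2.4, the origin is a tilt-stable local minimizer for every $v=(\lambda,\eta)\in U$.

Write $\eta=\sum_j\lambda_jc_j$ with $c_j=c_{\omega^j}$, and let $t_j$ be the index $t_{\omega^j}$ in the $j$-th chart. Then $(\lambda_j,t_j)_{j\le m}$ is a basic multiplier, and $\nabla^2q(0,t_j)=0$. The vector $w=(-c_1,\dots,-c_m,1)$ is orthogonal to all $p_j$, and $Q(w)=-2$. So SSOSC fails.

Next let $\beta\ge0$ be a smooth function on $T$ that vanishes only at the $t_j$ and equals $\|t-t_j\|^2$ near them. Replace $q$ by $\tilde q:=q-\varepsilon\beta$, with any $\varepsilon>0$. The origin remains a KKT point.

Fix $\alpha$ with $0<\alpha<1/\sum_j\lambda_j$, and let $x(z)$ have components $y_j=-c_jz-\alpha z^2$. Near $(0,t_j)$,

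$$\tilde q(x(z),t)=-\alpha z^2-\varepsilon\|t-t_j\|^2+o\big(z^2+\|t-t_j\|^2\big)\le0 .$$

Away from the $t_j$ we have $\tilde q(0,t)<0$. Hence $x(z)$ is feasible for small $|z|$. However,

$$f_v(x(z))=\Big(\alpha\sum_j\lambda_j-1\Big)z^2<0\qquad(z\ne0).$$

Arbitrarily small perturbations therefore leave the origin a KKT point that is not a local minimizer, so it is not strongly stable. This completes the proof of Theorem 4.1. □

## 5. CONCLUDING REMARKS

For $n\ge3$, a $C^2$ cost and $C^k$ constraints satisfying MFCQ, there are three regimes.

| Smoothness | Tilt stability of all local minimizers | SSOSC at all multipliers, and strong stability |
|---|---|---|
| $2\le k<k_{\rm t}$ | can fail on a set of tilts of positive measure | can fail on an open set of tilts |
| $k_{\rm t}\le k<k_{\rm s}$ | holds for almost all tilts | can fail on an open set of tilts |
| $k\ge k_{\rm s}$ | holds for almost all tilts | holds for almost all tilts |

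In the last regime the gap between necessary and sufficient conditions discussed in [15] closes outside a null set of tilts, with no constant rank assumption.

The theorems do not decide tilt stability at a prescribed tilt; by [10], second-order data at the point cannot do so under MFCQ alone. The thresholds are optimal for the whole class of programs considered. We do not claim that they are optimal for subclasses such as linear, convex or conic constraints. It also remains to determine the Hausdorff dimension of the exceptional set as a function of $k$, and to treat index sets that depend on $x$.
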